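\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algpseudocode}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\floatstyle{ruled}
\newfloat{Algorithm}{tbp}{lop}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Real}{Re}
\newcommand{\ii}{\mathrm{i}}

\title{Hearing the Clusters of a Graph: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sahai, Speranzon and Banaszuk that the spectral clusters of a graph can be read from local Fourier transforms of a wave on the graph. One cosine identity solves the wave iteration and shows that it is stable. The pigeonhole principle then supplies a record length at which every frequency lies almost exactly on a Fourier bin, and the coefficients at those bins are the eigenvector components. The proof uses no doubled state space, generalized eigenvectors or Vandermonde systems. It also accounts for spectral leakage, which the original argument leaves untreated. In a separate estimate we bound the number of steps needed to read a sign correctly.
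\end{abstract}

\noindent\textbf{Keywords:} Spectral Clustering, Distributed Algorithms, Wave Equation

\section{Introduction}

A large network is often easier to estimate, control or simulate once it has been divided into weakly coupled groups. In a sensor network or a team of vehicles, however, no agent knows the whole graph. The groups must then be found by exchanging messages along edges, and each node has to work out its own membership.

\subsection{Spectral clustering}

A standard choice of groups goes back to Fiedler~\cite{Fiedler}. One takes the eigenvectors of the graph Laplacian with the smallest eigenvalues, and puts two nodes together when their entries have the same signs; see~\cite{Luxburg} for a survey. Kempe and McSherry~\cite{KM} showed how a network can compute such eigenvectors without a central processor. Their running time is proportional, up to logarithmic factors, to the mixing time $\tau$ of the random walk on the graph.

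\subsection{Wave equation method}

Sahai, Speranzon and Banaszuk~\cite{SSB} proposed running a wave instead. Each node records its own displacement for $T$ steps and applies a fast Fourier transform (FFT) to the record. Their main result has two parts, both for wave speed $0<c<\sqrt2$ and zero initial velocity. The iteration is stable on every graph \cite[Proposition~3.1]{SSB}, and for some $T$ the frequencies and coefficients of the local FFTs give the spectral clusters \cite[Proposition~3.3]{SSB}.

We prove both parts, using nothing beyond the diagonalization of a symmetric matrix and the pigeonhole principle. Two observations keep the proof short. First, the initial condition makes the wave symmetric about time $-1/2$, so each mode is a single cosine. Second, the FFT of a sinusoid is trivial to compute when the record holds a whole number of its periods, and one length $T$ does this for all modes at once, to any desired accuracy.

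Section~\ref{sec:related} fixes notation and reviews the earlier proofs. The whole of the new proof is in Section~\ref{sec:wave}. Section~\ref{sec:perf}, which that proof does not use, concerns running time, and Section~\ref{sec:concl} concludes.

\section{From matrix iteration to cosines: Related work}
\label{sec:related}

Consider an undirected graph on the nodes $1,\dots,N$, none of them isolated. Let $W$ be its symmetric nonnegative weight matrix, $D$ the diagonal matrix of weighted degrees, and
\[
 L=I-D^{-1}W
\]
the normalized Laplacian. Since $DL$ is symmetric, $L$ is self-adjoint for the inner product $x^{\top}Dy$, whose norm we denote by $\|\cdot\|_D$. Since $D^{-1}W$ is stochastic, the spectrum of $L$ lies in $[0,2]$ and contains $0$. We list the \emph{distinct} eigenvalues as
\[
 0=\lambda_1<\lambda_2<\dots<\lambda_r\le2 .
\]
When speaking of clusters we assume, as in~\cite{SSB}, that the cuts are unique: $\lambda_1,\dots,\lambda_k$ are simple, with eigenvectors $v^{(1)},\dots,v^{(k)}$. The cluster of node $i$ is specified by
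\begin{equation}\label{eq:label}
 \bigl(\sign v^{(1)}_i,\dots,\sign v^{(k)}_i\bigr),
\end{equation}
where $\sign0=0$. Multiplying an eigenvector by a nonzero number does not change the resulting partition. We recover the zero entries as well, so any rule for assigning them to a side can be applied afterwards.

The proof in~\cite{SSB} rewrites the wave iteration as a first order system with the $2N\times2N$ matrix
\[
 M=\begin{pmatrix}2I-c^2L&-I\\ I&0\end{pmatrix}.
\]
It computes the eigenvalues of $M$ and determines when they have modulus one. As $M$ is not diagonalizable, it then examines three cases of repeated eigenvalues to exclude growth along generalized eigenvectors. Finally it expands the solution in the real and imaginary parts of the eigenvectors of $M$. The passage from this expansion to an FFT of finite length is asserted without an estimate, and leakage between bins is left to future work \cite[Remark~3.7]{SSB}.

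The closest later treatment is that of Zhu, Klus and Sahai~\cite{ZKS}. They start from the same expansion, correct its constants, and obtain a complex form of our formula~\eqref{eq:solution}, written for orthonormal eigenvectors \cite[Lemma~1]{ZKS}. They point out that irrationally related frequencies cause leakage, and therefore replace the FFT by dynamic mode decomposition. A Vandermonde factorization of delay matrices and a pseudoinverse computation show that this different method is exact with $4N$ samples. Klus and Zhu~\cite{KZ} extend it to linear systems satisfying a rank condition. For waves in continuous time, Avrachenkov, Jacquet and Sreedharan~\cite{AJS} use Fourier transforms, and Takayama~\cite{Takayama} uses a method of Prony type.

Our argument keeps the FFT and needs neither $M$ nor delay matrices. Its ingredients are classical. Solving a wave scheme one mode at a time is separation of variables. The quotient of cosines in~\eqref{eq:solution} is a Chebyshev polynomial of the third kind~\cite{MH}; Apers and Miclo~\cite{AM}, following Tao, explain the link between discrete waves and Chebyshev polynomials. The pigeonhole step is Dirichlet's argument for simultaneous approximation \cite[Chapter~XI]{HW}. Fitting whole periods into a record is known in signal processing as coherent sampling; see, for example,~\cite{Ban}. Our contribution is the observation that these ingredients suffice for a complete proof.

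\section{Wave equation based computation}
\label{sec:wave}

The iteration of~\cite{SSB} is
\begin{equation}\label{eq:wave}
 u(t+1)-2u(t)+u(t-1)=-c^2Lu(t),\qquad u(-1)=u(0).
\end{equation}
Row $i$ involves only node $i$ and its neighbors. After $T$ steps ($T_{max}$ in~\cite{SSB}), the node computes
\begin{equation}\label{eq:fft}
 Y_i(m)=\frac1T\sum_{t=1}^{T}u_i(t)\,e^{-2\pi\ii mt/T},
 \qquad m=0,1,\dots,\lfloor T/2\rfloor .
\end{equation}
This is the FFT of $(u_i(1),\dots,u_i(T))$, without padding or tapering, normalized and with phases referred to $t=0$. Algorithm~\ref{alg} is the procedure of~\cite{SSB} with a definite meaning given to the word ``peak''. The threshold is chosen so that $T$ remains the only parameter that depends on the instance.

\begin{Algorithm}[ht]
\caption{Sign computation at node $i$.}\label{alg}
\begin{algorithmic}[1]
\State Draw $u_i(0)$ uniformly from $[0,1]$, independently of the other nodes.
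\State Run \eqref{eq:wave} up to time $T$ and compute \eqref{eq:fft}.
\State Call the bin $m$ a \emph{peak} if $|Y_i(m)|>1/\log T$.
\State Output $s_i(m)=\sign\Real Y_i(m)$ at the peaks, and $s_i(m)=0$ elsewhere.
\end{algorithmic}
\end{Algorithm}

For the analysis, split the initial vector among the eigenspaces of $L$:
\[
 u(0)=x^{(1)}+\dots+x^{(r)},\qquad Lx^{(j)}=\lambda_jx^{(j)} .
\]
If $0<c<\sqrt2$, then $c^2\lambda_j<4$, so the equations
\begin{equation}\label{eq:freq}
 4\sin^2(\omega_j/2)=c^2\lambda_j
\end{equation}
define frequencies $0=\omega_1<\dots<\omega_r<\pi$.

\begin{proposition}\label{prop:stable}
For $0<c<\sqrt2$ and any $u(0)$, the solution of \eqref{eq:wave} is
\begin{equation}\label{eq:solution}
 u(t)=\sum_{j=1}^{r}\frac{\cos\bigl((t+\frac12)\omega_j\bigr)}{\cos(\omega_j/2)}\,x^{(j)} .
\end{equation}
In particular, the iteration is stable on every graph: $\|u(t)\|_D\le(1-c^2/2)^{-1/2}\|u(0)\|_D$.
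\end{proposition}

\begin{proof}
The coefficient of $x^{(j)}$ equals $1$ at $t=-1$ and at $t=0$. By the identity
\[
 \cos(\phi+\omega)-2\cos\phi+\cos(\phi-\omega)=-4\sin^2(\omega/2)\cos\phi ,
\]
its second difference in $t$ is $-c^2\lambda_j$ times itself. Hence \eqref{eq:solution} solves \eqref{eq:wave}. The bound holds because the $x^{(j)}$ are $D$-orthogonal and $\cos^2(\omega_j/2)=1-c^2\lambda_j/4\ge1-c^2/2$.
\end{proof}

\begin{remark}
The eigenvalue $0$, repeated eigenvalues and the eigenvalue $2$ give rise to the three cases in~\cite{SSB}. None of them needs separate attention in \eqref{eq:solution}.
\end{remark}

\begin{proposition}\label{prop:main}
For every graph and every $0<c<\sqrt2$ there is a sequence of lengths $T\to\infty$, each with bins $0=m_1<\dots<m_r<T/2$, for which the following hold.
\begin{enumerate}
\item[(a)] For every $u(0)$, every node $i$ and every $j\ge2$,
\[
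 2\pi m_j/T\to\omega_j,\qquad 2\Real Y_i(m_j)\to x^{(j)}_i .
\]
\item[(b)] For every $u(0)$ and all sufficiently large $T$ in the sequence, every node $i$ has
\[
 s_i(m_j)=\sign x^{(j)}_i\quad(1\le j\le r),\qquad s_i(m)=0\quad\text{at all other bins.}
\]
\item[(c)] If $\lambda_1,\dots,\lambda_k$ are simple and $u(0)$ is drawn as in Algorithm~\ref{alg}, then with probability one, for all $T$ as in (b), the first $k$ bins at which some node has a peak are $m_1,\dots,m_k$, and the labels $(s_i(m_1),\dots,s_i(m_k))$ give exactly the spectral clusters.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Choose the length.} Given an integer $Q\ge2$, divide $[0,1)^r$ into $Q^r$ half-open cubes of side $1/Q$. Two of the points $nQ(\omega_1,\dots,\omega_r)/2\pi \bmod 1$, $n=0,\dots,Q^r$, lie in the same cube. Subtracting them gives integers $T$ and $m_j$ with $Q\le T\le Q^{r+1}$ and
\begin{equation}\label{eq:dirichlet}
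 |T\omega_j-2\pi m_j|<2\pi/Q\le\varepsilon_T:=2\pi T^{-1/(r+1)}\qquad(1\le j\le r).
\end{equation}
Let $Q\to\infty$. Then $2\pi m_j/T\to\omega_j$, so $0=m_1<\dots<m_r<T/2$ after finitely many $Q$ are discarded.

\emph{Round the frequencies.} With $\gamma_j=1+\ii\tan(\omega_j/2)$, formula \eqref{eq:solution} reads
\[
 u_i(t)=\sum_j x^{(j)}_i\Real\bigl(\gamma_je^{\ii t\omega_j}\bigr).
\]
Replace $\omega_j$ in each exponent by $2\pi m_j/T$. For $1\le t\le T$ this moves each phase by at most $\varepsilon_T$. So each sample, and therefore each average $Y_i(m)$, moves by at most $\varepsilon_TB_i$, where
\begin{equation}\label{eq:B}
 B_i=\sum_j|\gamma_jx^{(j)}_i| .
\end{equation}
By orthogonality of the roots of unity, the transform of the rounded record is supported on the bins $\pm m_j \bmod T$. Reading off its coefficients, we get, for $0\le m\le T/2$,
\begin{equation}\label{eq:spikes}
 |Y_i(m)-Z_i(m)|\le\varepsilon_TB_i,\qquad
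 Z_i(m)=\begin{cases}
 x^{(1)}_i,& m=0,\\[2pt]
 \frac12\gamma_jx^{(j)}_i,& m=m_j,\ j\ge2,\\[2pt]
 0,&\text{otherwise.}
 \end{cases}
\end{equation}

\emph{Read the signs.} Since $\Real\gamma_j=1$, \eqref{eq:spikes} gives (a). For large $T$ we have $\varepsilon_TB_i<1/\log T$, so no bin with $Z_i(m)=0$ is a peak. The finitely many nonzero values of $Z_i$ do not depend on $T$, while $1/\log T\to0$. Their bins are therefore eventually peaks, with the signs claimed in (b). Finally, for $j\le k$ we have $x^{(j)}=\beta_jv^{(j)}$, and $\beta_j=0$ only when $u(0)$ lies in a fixed hyperplane. Almost surely, then, each of these $x^{(j)}$ is a nonzero multiple of $v^{(j)}$, and (c) follows from (b) and~\eqref{eq:label}.
\end{proof}

\begin{remark}
Part (a) covers the whole spectrum. The eigenvalues follow from \eqref{eq:freq}, and for a random start every $x^{(j)}$ is almost surely nonzero, hence an eigenvector. A repeated eigenvalue yields one vector in its eigenspace. By \eqref{eq:solution}, a single run excites no other direction in that eigenspace.
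\end{remark}

\begin{remark}
If $v^{(1)}_i,\dots,v^{(k)}_i$ are all nonzero, then $m_1,\dots,m_k$ are the first $k$ peaks of node $i$ itself, and it finds its label by counting its own peaks, as in~\cite{SSB}. A node with a zero entry misses a peak. For instance, the middle node of the unweighted three-node path never hears $\lambda_2$. This is why we index signs by bins. The nodes can agree on $m_1,\dots,m_k$ by repeatedly passing on the $k$ smallest peak positions they have seen.
\end{remark}

\begin{remark}
By \eqref{eq:spikes}, the threshold $1/\log T$ may be replaced by any positive constant less than half the smallest nonzero $|x^{(j)}_i|$.
\end{remark}

\section{Performance analysis}
\label{sec:perf}

Like \cite[Proposition~3.3]{SSB}, Proposition~\ref{prop:main} asserts that a suitable $T$ exists. The length produced by its proof can be very large. In \cite[Section~4]{SSB} the running time is estimated as $\eta/\omega_2$, on the assumption that a fixed number $\eta$ of cycles resolves the lowest frequency. We now prove a bound of this form, with an explicit $\eta$, for reading the sign of a peak.

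The symmetry about $t=-1/2$ suggests using the discrete cosine transform~\cite{Strang},
\[
 R_i(\theta)=\frac2T\sum_{t=0}^{T-1}u_i(t)\cos\bigl((t+\tfrac12)\theta\bigr),
 \qquad\theta\in\frac{\pi}{T}\mathbb Z .
\]
To compute it, pad $(u_i(0),\dots,u_i(T-1))$ with $T$ zeros, take the FFT, multiply by $2e^{-\ii\theta/2}/T$ and keep the real part. For $j\ge2$, let $\delta_j>0$ be the distance modulo $2\pi$ from $\omega_j$ to the nearest of the points $-\omega_j$ and $\pm\omega_l$, $l\ne j$. The \emph{band} of $\omega_j$ consists of the grid points $\theta$ with $|\theta-\omega_j|\le\delta_j/2$.

\begin{proposition}\label{prop:time}
Let $0<c<\sqrt2$, $j\ge2$ and $x^{(j)}_i\ne0$, and let $B_i$ be as in \eqref{eq:B}. For every integer
\[
 T\ge\frac{100\,B_i}{\delta_j\,|x^{(j)}_i|},
\]
any value of $R_i$ of largest modulus in the band of $\omega_j$ has the sign of $x^{(j)}_i$.
\end{proposition}

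\begin{proof}
Put $a_l=x^{(l)}_i/\cos(\omega_l/2)$, so that $\sum_l|a_l|=B_i$. Changing the sign of $u(0)$ if necessary, assume $a_j\ge x^{(j)}_i>0$. By \eqref{eq:solution} and the product formula for cosines,
\[
 R_i(\theta)=\sum_l a_l\bigl[K(\theta-\omega_l)+K(\theta+\omega_l)\bigr],
\]
where
\[
 K(\phi)=\frac1T\sum_{t=0}^{T-1}\cos\bigl((t+\tfrac12)\phi\bigr)=\frac{\sin T\phi}{2T\sin(\phi/2)} .
\]
If $\phi$ is at distance $d>0$ from $2\pi\mathbb Z$, then $|\sin(\phi/2)|\ge d/\pi$, so $|K(\phi)|\le\pi/(2Td)$. In the band, every argument of $K$ other than $\theta-\omega_j$ has $d\ge\delta_j/2$. Hence
\[
 |R_i(\theta)-a_jK(\theta-\omega_j)|\le\frac{2\pi B_i}{T\delta_j}<0.063\,a_j .
\]
Now $K\ge0$ for $|\phi|\le\pi/T$, and $|K|\le1/2$ for $\pi/T\le|\phi|\le\pi$. Thus $R_i>-0.563\,a_j$ throughout the band. The grid point nearest to $\omega_j$ has $\phi=\theta-\omega_j$ with $|\phi|\le\pi/(2T)$, and it lies in the band because $T\ge100/\delta_j$. There $K(\phi)\ge\sin(T\phi)/(T\phi)\ge2/\pi$, so $R_i>0.573\,a_j$. Any value of largest modulus is therefore positive.
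\end{proof}

For the Fiedler vector of a connected graph, suppose that $\lambda_2<1$ and $r\ge3$, and take $\tau=-1/\log(1-\lambda_2)$ as in~\cite{SSB}. Put $g=\min\{1,\sqrt{\lambda_3/\lambda_2}-1\}$. Convexity of $\arcsin$ on $[0,1]$ gives $\omega_3/\omega_2\ge\sqrt{\lambda_3/\lambda_2}$, so
\[
 \delta_2=\min\{\omega_2,\ \omega_3-\omega_2\}\ge g\,\omega_2 .
\]
Also $\omega_2\ge c\sqrt{\lambda_2}$ and $\lambda_2=1-e^{-1/\tau}\ge1/(1+\tau)$. A node with $x^{(2)}_i\neq0$ therefore reads its side of the cut correctly once $T\ge\eta_i/\omega_2$, where
\[
 \eta_i=\frac{100\,B_i}{g\,|x^{(2)}_i|},\qquad
 \frac{\eta_i}{\omega_2}\le\eta_i\,\frac{\sqrt{1+\tau}}{c}.
\]
This is the $\sqrt\tau/c$ scaling of~\cite{SSB}. The factor $\eta_i$ is not universal: it depends on the relative gap and on the strength of the mode at node $i$, and it may grow with $N$. Note also that Proposition~\ref{prop:time} takes the band as given, whereas Proposition~\ref{prop:main} locates the peaks as well.

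\section{Conclusions}
\label{sec:concl}

The correctness of wave equation clustering rests on two elementary facts. A wave started at rest is a sum of cosines whose amplitudes are Laplacian eigenvectors, and finitely many cosines have a common approximate period. The first gives stability. The second shows that an ordinary FFT of suitable length returns the exact sign pattern, whatever the arithmetic relations among the frequencies.

\end{document}
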